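# UNDECIDABILITY IN THE JOINT RANGE OF RÉNYI ENTROPIES

Claude

*Autonomous unpublished manuscript*

We ask whether an algorithm can decide if an inequality between Rényi entropies of a single distribution holds on all finite alphabets. For any four distinct positive rational orders the answer is no, when inequalities are written with arithmetic operations, exp and log. For three such orders the answer is yes, provided that the theory of the real exponential field is decidable, as follows from Schanuel's conjecture. With a large but fixed number of integer orders, even linear inequalities are undecidable under a fixed set of linear side conditions. Here the coefficients are integers and the constant terms are logarithms of rational numbers.

*Keywords:* Rényi entropies, information diagram, linear inequalities, Hilbert's tenth problem.

## 1. INTRODUCTION

For a finite vector $x$ of non-negative numbers put $S_\alpha(x)=\sum_i x_i^\alpha$. A probability vector $P$ has the Rényi entropies
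$$H_\alpha(P)=\frac{\log S_\alpha(P)}{1-\alpha},\qquad \alpha>0,\ \alpha\neq1,$$
with the limits $H_1(P)=-\sum_i p_i\log p_i$ and $H_\infty(P)=-\log\max_i p_i$. Logarithms are natural and zero entries are discarded. By "all $P$" we mean all probability vectors of all finite lengths.

When some of these entropies are known and another is wanted, the best bounds are read off from the joint range, which is the image of
$$P\mapsto\big(H_{\alpha_1}(P),\dots,H_{\alpha_m}(P)\big).$$
Harremoës and Topsøe [7] found it for $H_1$ and $H_2$. Życzkowski [17] sought bounds on $H_1$ from the measurable quantities $H_2$ and $H_3$. Harremoës [6] then determined the joint range of two and of three entropies, by tracing its boundary back to mixtures of uniform distributions. He observed that the method extends in principle to any number of positive orders. For power sums the boundary had been described by Ursell [15], and its combinatorial structure was studied by Acevedo, Blekherman, Debus and Riener [1].

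The purpose of such a description is to tell which inequalities are true. We ask whether any algorithm can do this. The closest earlier results concern polynomials in power sums. Building on work on graph densities [8, 3], the authors of [1] proved undecidability for several independent vectors and asked about a single vector. Their question was answered recently.

**Theorem 1** (Debus and Schabert [5]). *No algorithm decides whether a given rational polynomial in the power sums $S_1,S_2,\dots$ is non-negative on $\mathbb R^n$ for every $n$.*

This theorem does not reach the small numbers of orders for which information diagrams are used. Nor does it cover inequalities that are linear in the entropies, which merely compare two monomials in the power sums. The undecidability results for linear entropy inequalities in [10, 4] concern Shannon entropies of many jointly distributed random variables. We shall treat both questions for a single distribution.

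Call a function on $\mathbb R^d$ *elementary* if it is given by an expression built from variables and rational numbers by $+,-,\times,\div,\exp$ and $\log$, with denominators non-zero and arguments of $\log$ positive throughout $\mathbb R^d$. Trigonometric functions are not allowed.

Our first result concerns inequalities $F(H_{\alpha_1},\dots,H_{\alpha_m})\ge0$ with $F$ elementary and with distinct positive rational orders. Their validity is undecidable for every choice of four orders, for instance $1,2,3,4$ (Theorem 7). For at most three orders it is decidable relative to the theory of the real exponential field, and hence decidable if Schanuel's conjecture holds (Theorem 5). Under that conjecture, decidability ends exactly with the cases worked out in [6].

Our second result concerns *linear inequalities*, by which we mean inequalities
$$\sum_{k=2}^K c_kH_k(P)\ge\log b$$
with integers $c_k$ and a rational $b>0$. There are a fixed $K$ and 78 fixed linear inequalities such that no algorithm decides whether they imply a given linear inequality. It is also undecidable whether given linear inequalities imply a certain fixed upper bound on the Shannon entropy (Theorem 10). All the undecidability results are unconditional.

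Both results come from a correspondence between $m$ entropies and $\lfloor m/2\rfloor$ integer unknowns. For semialgebraic conditions on power sums this correspondence is an exact equivalence of decision problems (Theorem 4).

We write $\mathbb N=\{0,1,2,\dots\}$. We shall use Matiyasevich's theorem in its form with nine unknowns [9]: for every recursively enumerable set $W\subseteq\mathbb N$ there is an integer polynomial $\Pi$ such that
$$a\in W\iff \Pi(a,n)=0\ \text{ for some } n\in\mathbb N^9. \tag{1}$$
After squaring we may assume $\Pi\ge0$. The set $W$ can be chosen so that membership is undecidable.

## 2. REDUCTION TO LATTICE POINTS

Fix distinct positive rational orders $\alpha_1,\dots,\alpha_m$. Consider the following $m+1$ functions of $z>0$: the function $z$, the functions $z^{\alpha_i}$ with $\alpha_i\ne1$, and $-z\log z$ if one of the orders is $1$. List them as $f_0,\dots,f_m$ so that $f_{k+1}(z)/f_k(z)\to0$ as $z\to0$, and let $V$ be their span.

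For a finite vector $x$ of positive numbers put
$$\langle f,x\rangle=\sum_i f(x_i),\qquad \Phi(x)=\big(\langle f_0,x\rangle,\dots,\langle f_m,x\rangle\big).$$
Every such vector has the form $e^tP$ with $t$ real, and
$$\langle z,e^tP\rangle=e^t,\quad \langle z^\alpha,e^tP\rangle=e^{\alpha t+(1-\alpha)H_\alpha(P)},\quad \langle -z\log z,e^tP\rangle=e^t(H_1(P)-t). \tag{2}$$
Thus $\Phi(x)$ is equivalent to $t$ together with the $m$ entropies of $P$.

In place of the generalized Vandermonde determinant of [6] we need its classical confluent form. A non-zero function $\sum_j z^{\beta_j}q_j(\log z)$, with distinct real $\beta_j$ and polynomials $q_j$ of degree less than $d_j$, has at most $\sum_j d_j-1$ positive zeros, counted with multiplicity. This follows by induction: put $z=e^t$, divide by one of the exponentials, and apply Rolle's theorem.

In particular, a non-trivial combination of $j$ of the functions $f_k$, or of their derivatives, has at most $j-1$ zeros, provided that $z$ is among the $j$ functions whenever $-z\log z$ is. We call this the *zero bound*.

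The first lemma shows that $\lfloor m/2\rfloor$ integers suffice to describe the range. The alternating multiplicities are those found in [15, 6, 1]. We include a proof, since we need all alphabet sizes at once and must allow the order $1$.

**Lemma 2.** *An open set $O\subseteq\mathbb R^{m+1}$ meets the range of $\Phi$ if and only if it contains a point*
$$(s,0,\dots,0)+\sum_{j=1}^m k_j\Phi(z_j), \tag{3}$$
*where $s\ge0$, $z_j>0$, the $k_j$ are positive integers, and $k_j=1$ for odd $j$.*

**Proof.** Take $k_j$ entries equal to $z_j$ for each $j$, and $\lfloor s/f_0(\delta)\rfloor$ entries equal to $\delta$. As $\delta\to0$, the image of this vector tends to (3). This proves one direction.

Conversely, let $\Phi(x)\in O$, and let $\widetilde\Phi$ be $\Phi$ without its first coordinate. After appending small entries we may assume that $x$ has at least $m$ distinct entries. At any such vector $\widetilde\Phi$ has rank $m$, by the zero bound for $f_1',\dots,f_m'$. The values of $\widetilde\Phi$ on vectors with fewer than $m$ distinct entries form a null set, since they lie in countably many smooth images of spaces of dimension less than $m$. After a small perturbation, $\widetilde\Phi(x)$ is not such a value.

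Let $n$ be the length of $x$, and put $f_k(0)=0$. The set
$$\{y\in[0,\infty)^n:\widetilde\Phi(y)=\widetilde\Phi(x)\}$$
is compact, because $f_m$ is a positive power. Let $y$ minimize $\langle f_0,y\rangle$ on this set, and discard its zero entries. At least $m$ distinct entries remain. Hence there are Lagrange multipliers such that $\gamma=f_0-\sum_{k\ge1}\lambda_kf_k$ satisfies $\gamma'(y_i)=0$ for all $i$.

By the zero bound, $y$ has exactly $m$ distinct entries $z_1<\dots<z_m$. They are simple zeros of $\gamma'$, and there are no others. Near $0$ the term $f_0'$ dominates, so $\gamma'$ is positive there. Therefore $\gamma''(z_j)<0$ for odd $j$.

Suppose that such a $z_j$ occurred twice in $y$. Moving the two entries in opposite directions is tangent to the constraints, and the Hessian of the Lagrangian is negative in this direction. This contradicts minimality. So $\Phi(x)$ has the form (3), with $s=\langle f_0,x\rangle-\langle f_0,y\rangle$. ∎

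The second lemma shows that the same number of integers can be read off from the entropies, with an error bound that is itself determined by the entropies.

**Lemma 3.** *Let $m=2r$. There are $g,\varphi_1,\dots,\varphi_r\in V$ such that, for $1\le i,j\le r$,*
$$g(j)=g'(j)=\varphi_i'(j)=0,\qquad g''(j)>0,\qquad \varphi_i(j)=\delta_{ij},$$
*and $\operatorname{dist}(\varphi_i(z),\{0,1\})\le g(z)$ for all $z>0$. Their coefficients can be chosen in the field generated over $\mathbb Q$ by the numbers $f_k(j)$ and $f_k'(j)$.*

**Proof.** The linear map $f\mapsto(f(j),f'(j))_{j\le r}$ goes from a space of dimension $2r+1$ to $\mathbb R^{2r}$. A non-zero $g$ in its kernel has $2r$ zeros, the largest number allowed. So these zeros are exactly double, there are no others, and we may take $g\ge0$.

Delete from the basis either the function that dominates at $0$ or the one that dominates at $\infty$. The zero bound applies to the remaining $2r$ functions, since $z$ never dominates when $-z\log z$ is present. Hence both dominant functions have non-zero coefficients in $g$. This holds for every non-zero element of the kernel. The kernel therefore has dimension one, the map is onto, and the $\varphi_i$ exist. The linear equations can be solved over the stated field.

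The quotient $\operatorname{dist}(\varphi_i,\{0,1\})/g$ is bounded near each $j$ by Taylor's formula. It is bounded near $0$ and $\infty$ because $|\varphi_i|/g$ is, and it is continuous elsewhere. It remains to multiply $g$ by a large integer. ∎

Put $G(x)=\langle g,x\rangle$ and $N(x)=(\langle\varphi_i,x\rangle)_{i\le r}$. Summing over the entries of $x$ gives
$$\|N(x)-n\|_\infty\le G(x)\quad\text{for some } n\in\mathbb N^r. \tag{4}$$
If $x$ consists of $n_j$ copies of $j$ for $j=1,\dots,r$, then $G(x)=0$ and $N(x)=n$.

In the next theorem, semialgebraic sets are given by formulas with rational coefficients.

**Theorem 4.** *Let $\alpha_1,\dots,\alpha_m$ be distinct positive rationals different from $1$, let $m\ge2$, and put $r=\lfloor m/2\rfloor$. Each of the following problems reduces effectively to the other.*

(a) *Does a given open semialgebraic subset of $\mathbb R^m$ contain $(S_{\alpha_1}(P),\dots,S_{\alpha_m}(P))$ for some $P$?*

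(b) *Does a given semialgebraic subset of $\mathbb R^r$ contain a point with positive integer coordinates?*

**Proof.** The condition in (a), applied to $P=x/S_1(x)$, says that $\Phi(x)$ lies in an open semialgebraic set. Apply Lemma 2 and eliminate the real quantifiers over $s$ and the $z_j$. What remains is an instance of (b) in the unknowns $k_2,k_4,\dots,k_{2r}$.

Conversely, describe the set in (b) by unions and intersections of conditions $h>0$ and $h=0$ with integer polynomials $h$. Replace each $h=0$ by $h^2<1$ and intersect with $(0,\infty)^r$. This gives an open set $O$ with the same positive lattice points.

Use Lemma 3 for $2r$ of the orders. Then $G(\lambda P)$ and $N(\lambda P)$ are continuous semialgebraic functions of $\lambda>0$ and the power sums of $P$. Let $U\subseteq\mathbb R^m$ consist of the points at which, for some $\lambda>0$, the closed cube with center $N$ and radius $|G|$ lies in $O$. This set is open and semialgebraic.

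If $U$ contains the power sums of some $P$, then $O$ contains a lattice point by (4). If $O$ contains a lattice point $n$, normalizing the vector with $n_j$ copies of $j$ gives a $P$ whose power sums lie in $U$. ∎

Problem (a) is therefore decidable for $m\le3$, and by (1) it is undecidable for $m\ge18$. An algorithm for $m=4$ would solve Hilbert's tenth problem in two unknowns. We now turn to elementary inequalities, where the gap between 3 and 18 can be closed.

## 3. INEQUALITIES BETWEEN THREE RÉNYI ENTROPIES

Let $\mathbb R_{\exp}$ be the ordered field of real numbers with the exponential function. By Wilkie's theorem [16], every subset of $\mathbb R$ definable in $\mathbb R_{\exp}$ is a finite union of points and intervals. Macintyre and Wilkie [11] proved that the first-order theory of $\mathbb R_{\exp}$ is decidable if Schanuel's conjecture is true. Some input of this kind is needed below, since for constant $F$ our problem already includes deciding whether an elementary constant is zero.

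**Theorem 5.** *Let $m\le3$ and let $\alpha_1,\dots,\alpha_m$ be distinct positive rationals. With an oracle for the theory of $\mathbb R_{\exp}$ one can decide, for a given elementary $F$, whether*
$$F\big(H_{\alpha_1}(P),\dots,H_{\alpha_m}(P)\big)\ge0\quad\text{for all }P.$$
*In particular, the problem is decidable if Schanuel's conjecture holds.*

**Proof.** By (2), the inequality fails for $x/S_1(x)$ exactly when $\Phi(x)$ lies in a certain open definable set $O$. In (3) at most one multiplicity, $k_2$, is free. Let $E$ be the set of real $k_2\ge1$ for which some point (3) lies in $O$. A formula for $E$ can be written down from $F$. By Lemma 2, the inequality fails if and only if $E$ contains an integer.

Ask the oracle whether $E$ is unbounded. If it is, it contains a half-line by Wilkie's theorem, and hence an integer. Otherwise find an integer upper bound for $E$ by successive queries, and test each positive integer up to this bound. ∎

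## 4. INEQUALITIES BETWEEN FOUR RÉNYI ENTROPIES

Four entropies provide only two integers, so we first compress (1) into a question about two integers. The next lemma is a variant of Matiyasevich's theorem on exponential Diophantine problems in few unknowns [12]. The device for counting zeros by digit sums is taken from Mazzanti [13].

Call an elementary expression *tame* if all its denominators and all its arguments of $\log$ are at least $1$ everywhere.

**Lemma 6.** *Let $W$ be recursively enumerable. There are tame functions $\Theta(a,X)>0$ and $D(a,X)\ge1$ such that, for $a\in\mathbb N$, the quantity*
$$D(a,X)\operatorname{dist}\big(\Theta(a,X),\mathbb Z\big)$$
*is at least $15/16$ for all $X\in\mathbb N$ if $a\notin W$, and at most $1/16$ for all large $X\in\mathbb N$ if $a\in W$.*

**Proof.** First let $a,X\in\mathbb N$. Put $T=a^2+X^2+2$. Let $w$ be a fixed power of $T$, so high that $0\le\Pi(a,n)<2^w$ on the cube $\{0,\dots,T-1\}^9$.

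For an integer $0\le e<2^w$, the number
$$\delta(e)=(2^w-1)(2^w+1-e)$$
has at most $2w$ binary digits. Its digit sum is $2w$ if $e=0$. Otherwise $\delta(e)=j2^w+(2^w-1-j)$ with $j=2^w-e$, so its digit sum is $w$. Put
$$Q_i=2^{2wT^{i-1}},\qquad M=\sum_{n\in\{0,\dots,T-1\}^9}\delta\big(\Pi(a,n)\big)\,Q_1^{n_1}\cdots Q_9^{n_9},\qquad A=wT^9+1.$$
The terms of $M$ occupy disjoint blocks of digits. Hence the digit sum of $M$ is at least $A$ exactly when $\Pi(a,\cdot)$ has a zero in the cube. By Legendre's formula, this digit sum is the exponent of $2$ in $\binom{2M}{M}$.

Now put
$$U=2^{A+2M+4},\qquad D=2^A,\qquad \Theta=\frac{(1+U)^{2M}}{D\,U^M}.$$
By the binomial theorem, $D\Theta$ is the sum of a multiple of $U$, the integer $\binom{2M}{M}$, and a remainder between $0$ and $4^M/U\le1/16$. Since $D$ divides $U$, the distance from $D\Theta$ to $D\mathbb Z$ is at most $1/16$ if the cube contains a zero, and at least $15/16$ otherwise.

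It remains to give tame expressions for real $a$ and $X$. Expanding $\Pi$ into monomials writes $M$ as a polynomial in $a$, $2^w$ and the sums
$$\sum_{j<T}j^kQ^j=\Big(Q\frac{\partial}{\partial Q}\Big)^k\frac{Q^T-1}{Q-1},\qquad Q=Q_1,\dots,Q_9.$$
Each right-hand side is a polynomial in $T,Q,Q^T$ divided by a power of $Q-1$, and $Q-1\ge1$ for all real $a,X$. So $M$ is tame. So are $D$ and
$$\Theta=\exp\big(2M\log(1+U)-(A+M(A+2M+4))\log2\big).\qquad∎$$

Lemma 3 reads off multiplicities only after $P$ has been multiplied by the right factor $e^t$. This factor must itself be computed from the entropies by an elementary formula. We achieve this by making one multiplicity so large that five gradient steps find $t$ accurately enough.

**Theorem 7.** *Let $\alpha_1,\dots,\alpha_4$ be distinct positive rationals and let $W\subseteq\mathbb N$ be recursively enumerable. There is an elementary function $F$ on $\mathbb R^5$ such that, for $a\in\mathbb N$, the inequality*
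$$F\big(a,H_{\alpha_1}(P),\dots,H_{\alpha_4}(P)\big)\ge0$$
*holds for all $P$ if and only if $a\notin W$. In particular, no algorithm decides the validity of elementary inequalities between these four entropies.*

**Proof.** *A large auxiliary function.* Put $Z_0=a^2+X^2+2$ and $Z_{j+1}=2^{Z_j}$. By induction on the expression, every tame function of $(a,X)$ is bounded in absolute value by some $Z_j$. Derivatives of tame functions are tame. We can therefore fix $Z=Z_j$ with
$$Z\ge\max\{2,\ X^2,\ \Theta,\ D,\ |\partial_X\Theta|,\ |\partial_XD|\}.$$
The function $Z$ takes integer values at integer points. Also $|\partial_XZ|\le Z^2$, by induction on $j$ and the inequality $z^2\log2\le2^z$ for $z\ge2$. Put
$$\Psi(a,X,Y)=D(a,X)\big(Y-Z(a,X)-\Theta(a,X)\big).$$

We claim that if $Z=Z(a,X)$ and $|X'-X|,\,|Y'-Y|\le\delta\le1/(2Z)$, then
$$Z(a,X')\le2Z,\qquad |\Psi(a,X',Y')|\le2|\Psi(a,X,Y)|+12Z^3\delta. \tag{5}$$
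Indeed, $1/Z(a,\cdot)$ has Lipschitz constant at most $1$, so $Z(a,\cdot)\le2Z$ between $X$ and $X'$. Hence $D(a,X')\le D(a,X)+2Z\delta\le2D(a,X)$. The second factor of $\Psi$ changes by at most $(1+4Z^2+2Z)\delta\le6Z^2\delta$. Since $D\le Z$, this gives (5).

*The inequality.* Apply Lemma 3 with $r=2$. By (2) there are elementary functions $G,N_1,N_2$ of $(h,t)\in\mathbb R^4\times\mathbb R$ that equal
$$\langle g,e^tP\rangle,\qquad\langle\varphi_1,e^tP\rangle,\qquad\langle\varphi_2,e^tP\rangle$$
when $h$ is the vector of entropies of $P$. Define elementary functions of $h$ by
$$t_0=h_1,\qquad t_{j+1}=t_j-\frac{e^{-t_j}}{g''(1)}\,\partial_tG(h,t_j).$$
With $G,N_1,N_2$ evaluated at $(h,t_5)$, put
$$F(a,h)=\Psi(a,N_2,N_1)^2+Z(a,N_2)^4\,G-\tfrac1{16}.$$

*A violation implies $a\in W$.* Suppose that $F<0$ at the entropies of some $P$, and write $Z=Z(a,N_2)$. Since $G\ge0$, we have $|\Psi(a,N_2,N_1)|<1/4$ and $G<Z^{-4}/16$. By (4) there is $(n_1,n_2)\in\mathbb N^2$ within distance $G$ of $(N_1,N_2)$. Since $Z(a,n_2)$ is an integer, (5) gives
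$$D(a,n_2)\operatorname{dist}\big(\Theta(a,n_2),\mathbb Z\big)\le|\Psi(a,n_2,n_1)|<\frac12+\frac{3}{4Z}\le\frac78.$$
Lemma 6 shows that $a\in W$.

*If $a\in W$, there is a violation.* Let $n_2$ be a large integer and write $Z=Z(a,n_2)$. Let $n_1$ be the integer nearest to $Z+\Theta(a,n_2)$. Then
$$|\Psi(a,n_2,n_1)|\le\tfrac1{16},\qquad Z\le n_1\le2Z,\qquad \eta:=n_2/n_1\le Z^{-1/2}.$$
Put $e^\tau=n_1+2n_2$. Let $P$ have $n_1$ entries $e^{-\tau}$ and $n_2$ entries $2e^{-\tau}$, and let $h$ be its vector of entropies. In the following estimates $n_2\to\infty$.

For $\alpha\neq1$,
$$H_\alpha(P)=\tau+\frac1{1-\alpha}\log\frac{1+2^\alpha\eta}{1+2\eta},$$
and $H_1(P)=\tau-\frac{2\eta}{1+2\eta}\log2$. In either case $t_0-\tau=O(\eta)$.

For $t=\tau+s$ we have $G(h,t)=n_1g(e^s)+n_2g(2e^s)$. Since $g'(1)=g'(2)=0$, for small $s$ this gives
$$\frac{e^{-t}}{g''(1)}\,\partial_tG(h,t)=s+O\big(s^2+\eta|s|\big).$$
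By induction $t_j-\tau=O(\eta^{j+1})$, and so $t_5-\tau=O(Z^{-3})$.

The derivatives of $g,\varphi_1,\varphi_2$ vanish at $1$ and $2$. At $t=t_5$, each of $G$, $N_1-n_1$ and $N_2-n_2$ is therefore $O(n_1Z^{-6})=O(Z^{-5})$. Now (5) yields
$$|\Psi(a,N_2,N_1)|\le\tfrac18+O(Z^{-2}),\qquad Z(a,N_2)^4G=O(Z^{-1}).$$
Thus $F(a,h)\le\frac1{64}-\frac1{16}+o(1)$, which is negative for large $n_2$. ∎

## 5. LINEAR INEQUALITIES BETWEEN MANY RÉNYI ENTROPIES

Without side conditions, linear inequalities are easy to decide by the tropical method of [2]. Put $\psi_k=-\log S_k(P)$ for $1\le k\le K$. This sequence is concave, starts at $\psi_1=0$, and satisfies $(K-1)\psi_K\ge K\psi_{K-1}$. These conditions define a polyhedral cone.

Conversely, a sequence $\psi$ in this cone is the minimum of the lines $k\mapsto a_jk-b_j$ through its consecutive terms, and all $b_j\ge0$. Take $\lceil e^{tb_j}\rceil$ entries $e^{-ta_j}$ for each $j$ and normalize. The resulting distribution has $-\log S_k=t\psi_k+O(1)$ as $t\to\infty$. So $\sum c_kH_k\ge\log b$ holds for all $P$ exactly when $b\le1$ and $\sum c_k\psi_k/(k-1)\ge0$ on the cone.

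We shall see that side conditions change the problem completely. The idea is to confine $P$ to a neighborhood of a fixed distribution. Its large entries then act as real variables, and linear combinations of entropies evaluate arbitrary polynomials in these variables to high order. Its small entries carry the integers.

We first need a homogeneous form of Theorem 1, with fixed degree and 19 power sums. The use of a penalty term goes back to [8]. Give $S_k$ the weight $k$, write $S=(S_1,\dots,S_{19})$, and let $\|\cdot\|$ denote the sum of the absolute values of the coefficients of a polynomial.

**Lemma 8.** *Let $W$ be recursively enumerable. There are an integer $d\ge1$ and rational polynomials $E_a$ in 19 variables, computable from $a\in\mathbb N$ and homogeneous of weighted degree $d$, such that $E_a(S(x))\ge0$ for all finite positive vectors $x$ if and only if $a\notin W$.*

**Proof.** Put
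$$h_a(n)=1+2\big(\Pi(a,n_1-1,\dots,n_9-1)-1\big)\,n_1\cdots n_9.$$
If $a\notin W$, then $h_a\ge1$ on $\mathbb N^9$. If $a\in W$, then $h_a<0$ at some point with positive integer coordinates.

Let $d_0$ bound the degrees of all the $h_a$. There is an integer $C$, independent of $a$, such that
$$b_a(N)=C\|h_a\|\,(1+N_1^2+\dots+N_9^2)^{d_0}$$
satisfies $|h_a(N)|\le b_a(N)$, and also $|h_a(N)-h_a(n)|\le b_a(N)\|N-n\|_\infty$ whenever $\|N-n\|_\infty\le1$.

Apply Lemma 3 to the orders $2,\dots,19$, with $r=9$. Then $G$ and the components of $N$ are rational linear forms in $S$. Hence
$$J_a=h_a(N)+b_a(N)\,G$$
is a rational polynomial in $S$ of weighted degree at most $d_1=19(2d_0+1)$. If $a\notin W$, then $J_a(S(x))\ge0$ for all $x$. This follows from (4) when $G\le1$, and from $|h_a|\le b_a$ when $G\ge1$. If $a\in W$, then $J_a$ is negative at a vector whose set of entries is $\{1,\dots,9\}$.

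To homogenize, let $\Delta_0=\det(S_{i+j-1})_{i,j=1}^9$. Let $\Delta_1$ be the same determinant with the last column replaced by $(S_{i+9})_{i=1}^9$. Their weighted degrees are 81 and 82. The Cauchy–Binet formula gives
$$\Delta_0=\sum_{|I|=9}\omega_I,\qquad \Delta_1=\sum_{|I|=9}\omega_I\sum_{i\in I}x_i,\qquad \omega_I=\prod_{i\in I}x_i\prod_{\substack{i,j\in I\\ i<j}}(x_i-x_j)^2.$$
So both determinants are non-negative, and they vanish together. If the set of entries is $\{1,\dots,9\}$, then $\Delta_1=45\Delta_0>0$. Put $\lambda=45\Delta_0/\Delta_1$ and
$$E_a=\Delta_1^{d_1}\,J_a(\lambda S_1,\lambda^2S_2,\dots,\lambda^{19}S_{19}).$$
This is a polynomial, homogeneous of weighted degree $d=82d_1$. Its value at $S(x)$ is zero when the determinants vanish, and otherwise has the sign of $J_a(S(\lambda x))$. The claim follows. ∎

Let $\theta_1,\dots,\theta_{19}$ be the reciprocals of the first 19 primes. Our fixed distribution $P_0$ is the probability vector proportional to
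$$(1,\theta_1,\dots,\theta_{19})=\big(1,\tfrac12,\tfrac13,\tfrac15,\dots,\tfrac1{67}\big).$$
For $u\in\mathbb R^{19}$ put
$$q_k(u)=1+\sum_{i=1}^{19}\theta_i^ke^{ku_i}.$$
For an integer $\ell\ge1$, let $[f]_\ell$ denote the Taylor polynomial of degree $\ell$ of $f$ at $u=0$. Let $\mathcal J_\ell$ be the rational vector space of expressions $bv+Q(u)$, where $v$ is a further variable, $b\in\mathbb Q$, and $Q$ is a rational polynomial of degree at most $\ell$ with $Q(0)=0$. The next lemma is the step that makes linear inequalities as strong as polynomial ones.

**Lemma 9.** *The expressions $kv+[\log(q_k(u)/q_k(0))]_\ell$, for integers $k>\ell$, span $\mathcal J_\ell$.*

**Proof.** These expressions have rational coefficients, so they lie in $\mathcal J_\ell$. Every linear functional on $\mathcal J_\ell$ has the form
$$bv+Q\mapsto\beta b+(\Gamma(\partial)Q)(0),$$
where $\Gamma$ is a polynomial of degree at most $\ell$ with $\Gamma(0)=0$. Suppose that such a functional annihilates all the expressions. We must show that $\beta=0$ and $\Gamma=0$.

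We use multi-index notation. Since $\sum_i\theta_i^2<1$, for $k\ge2$ the expansion
$$\log q_k(u)=\sum_{n\in\mathbb N^{19}\setminus\{0\}}\gamma_n\,(\theta^n)^k\,e^{k\,n\cdot u},\qquad \gamma_n=(-1)^{|n|-1}\frac{(|n|-1)!}{n!}\ne0,$$
converges absolutely and uniformly in a complex neighborhood of $u=0$. Termwise differentiation gives
$$\beta k+\sum_{n\neq0}\gamma_n\,\Gamma(kn)\,(\theta^n)^k=0\qquad\text{for all }k>\ell. \tag{6}$$
We have $\Gamma(kn)=O(k^\ell|n|^\ell)$ and
$$\sum_{n\ne0}|\gamma_n|\,|n|^\ell\,\theta^{2n}=\sum_{j\ge1}j^{\ell-1}\Big(\sum_i\theta_i^2\Big)^j<\infty.$$
Hence, for fixed $\vartheta>0$, the terms of (6) with $\theta^n\le\vartheta$ contribute $O(k^\ell\vartheta^k)$ in total. Taking $\vartheta=1/2$ and letting $k\to\infty$ shows that $\beta=0$.

If $\Gamma\ne0$, then $k\mapsto\Gamma(kn)$ is a non-zero polynomial for some $n$. By unique factorization, the numbers $\theta^n$ are reciprocals of distinct integers. Among the $n$ for which this polynomial is non-zero, choose the one with the largest value $\theta^n=1/\mu$. For large $k$, its term in (6) has absolute value at least a positive constant times $\mu^{-k}$. All other terms together are $O(k^\ell(\mu+1)^{-k})$. This contradicts (6). ∎

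**Theorem 10.** *There are an integer $K$ and a system $\mathcal C$ of 78 linear inequalities in $H_2,\dots,H_K$, satisfied by $P_0$, such that each of the following problems is undecidable.*

(a) *Given integers $c_2,\dots,c_K$, is $\sum c_kH_k(P)\ge\sum c_kH_k(P_0)$ for all $P$ that satisfy $\mathcal C$?*

(b) *Given 79 strict linear inequalities in $H_2,\dots,H_K$, is there a $P$ that satisfies them?*

(c) *Given 79 linear inequalities in $H_2,\dots,H_K$, do they imply $H_1(P)\le H_1(P_0)$?*

**Proof.** Fix an undecidable recursively enumerable set $W$. Take $E_a$ and $d$ from Lemma 8, and put $\ell=d+1$. Since $\mathcal J_\ell$ has finite dimension, we can fix $K\ge21$ so that the expressions of Lemma 9 with $\ell<k\le K$ span it.

*Coordinates near $P_0$.* Let $P$ have at least 20 positive entries, written $p_0\ge p_1\ge\cdots$. Let $p_0^*$ be the largest entry of $P_0$, and put
$$v=\log\frac{p_0}{p_0^*},\qquad u_i=\log\frac{p_i}{\theta_ip_0}\quad(1\le i\le19),\qquad \sigma_k=\sum_{j\ge20}\Big(\frac{p_j}{p_0}\Big)^k.$$
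Write $\sigma=(\sigma_1,\dots,\sigma_{19})$ and $\rho=\max\{\sigma_1,\|u\|_\infty\}$. Then $\rho=0$ only for $P=P_0$. For every $k\ge1$,
$$R_k:=(1-k)\big(H_k(P)-H_k(P_0)\big)=kv+\log\frac{q_k(u)+\sigma_k}{q_k(0)}. \tag{7}$$
In particular $R_1=0$.

We call a rational combination of $R_2,\dots,R_K$ a *form*. The numbers $S_k(P_0)$ are rational. So after multiplication by a positive integer, the statement that a form is non-negative is a linear inequality in our sense.

*Localization.* For every $\rho_0>0$ there is a rational $\eta>0$ such that the 40 linear inequalities
$$|H_k(P)-H_k(P_0)|\le\log(1+\eta),\qquad 2\le k\le21, \tag{8}$$
force $P$ to have at least 20 positive entries and $\rho\le\rho_0$.

To see this, consider a sequence of distributions along which these 20 entropies tend to those of $P_0$. By Newton's identities, the elementary symmetric function $e_{21}(P)$ tends to $e_{21}(P_0)=0$. Let $\delta$ be the mass outside the 20 largest entries. The probability that 21 independent samples are distinct equals $21!\,e_{21}(P)$ and is at least $\delta^{20}$. So $\delta\to0$. The first 20 power sums of the 20 largest entries then tend to those of $P_0$. By Newton's identities and continuity of roots, these entries tend to the entries of $P_0$. Thus $\rho\to0$.

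*Forms that evaluate polynomials.* Assume $\rho\le1/2$. For $k>\ell$ we have $\sigma_k\le\sigma_1^k\le\rho^{\ell+1}$. So for $\ell<k\le K$, equation (7) gives
$$R_k=kv+\big[\log(q_k(u)/q_k(0))\big]_\ell+O(\rho^{\ell+1}).$$
By the choice of $K$, there is a fixed rational linear map $\Lambda$ from $\mathcal J_\ell$ to forms such that
$$\Lambda[J]=J(v,u)+O\big(\|J\|\,\rho^{\ell+1}\big). \tag{9}$$
The implied constant depends on neither $J$ nor $P$. Define the forms
$$B=\Lambda[u_1^\ell],\qquad M_k=R_k-\Lambda\left[kv+\Big[\log\frac{q_k(u)+u_k}{q_k(0)}\Big]_\ell\right]\quad(1\le k\le19).$$
The Taylor polynomials used here have rational coefficients and no constant term. By (7) and (9),
$$B=u_1^\ell+O(\rho^{\ell+1}),\qquad M_k=\log\frac{q_k(u)+\sigma_k}{q_k(u)+u_k}+O(\rho^{\ell+1}). \tag{10}$$

*The system $\mathcal C$.* Consider the 38 linear inequalities
$$-B\le M_k\le B,\qquad 1\le k\le19. \tag{11}$$
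They copy the power sums of the small entries into the variables $u_k$. Indeed, the numerator and denominator in (10) stay in a fixed compact subinterval of $(0,\infty)$, so (11) implies
$$u_k=\sigma_k+O(\rho^\ell),\qquad 1\le k\le19. \tag{12}$$
Since $0\le\sigma_k\le\sigma_1$, it follows that $\rho\le u_1+O(\rho^\ell)$. As $\ell\ge2$, we can fix $\rho_0\le1/2$ so small that (11) and $\rho\le\rho_0$ imply
$$B\ge\rho^\ell/2. \tag{13}$$
Let $\mathcal C$ consist of (11) and of (8) for this $\rho_0$. It is satisfied by $P_0$.

For $P$ satisfying $\mathcal C$, equations (9) and (12) give
$$\Lambda[E_a]=E_a(\sigma)+O\big(\|E_a\|\rho^\ell\big),$$
with a constant independent of $a$ and $P$. By (13) we can fix an integer $C_0$ such that the form
$$L_a=\Lambda[E_a]+C_0\|E_a\|\,B$$
satisfies $L_a\ge E_a(\sigma)$ for all $a$ and all such $P$. The data $K,\Lambda,\mathcal C,C_0$ are finite and independent of $a$, so $L_a$ is computable from $a$.

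*The case $a\notin W$.* The numbers $\sigma_k$ are the power sums of a finite positive vector, possibly empty. So $E_a(\sigma)\ge0$, and $\mathcal C$ implies $L_a\ge0$. Moreover, $\mathcal C$ together with $L_a+B\le0$ forces $B\le0$. By (13) this gives $\rho=0$, that is, $P=P_0$.

*The case $a\in W$.* Choose a positive vector $y$ with $E_a(S(y))<0$. For small $\varepsilon>0$ put $u_k=\varepsilon^kS_k(y)$. Let $P_\varepsilon$ be the probability vector proportional to
$$\big(1,\ \theta_1e^{u_1},\dots,\theta_{19}e^{u_{19}},\ \varepsilon y\big).$$
For small $\varepsilon$, the first 20 entries are the largest ones and are in decreasing order. Hence $\sigma=u$ and $\rho=O(\varepsilon)$. By (9), (10) and homogeneity,
$$B=S_1(y)^\ell\varepsilon^\ell+O(\varepsilon^{\ell+1}),\qquad M_k=O(\varepsilon^{\ell+1}),\qquad L_a=E_a(S(y))\,\varepsilon^{\ell-1}+O(\varepsilon^\ell).$$
So for small $\varepsilon$, the distribution $P_\varepsilon$ satisfies every inequality of $\mathcal C$ strictly, and also $L_a<0$ and $L_a+B<0$. Furthermore,
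$$H_1(P_\varepsilon)-H_1(P_0)=p_0^*\,S_1(y)\,\varepsilon\log(1/\varepsilon)+O(\varepsilon)>0.$$

Thus each of the following statements is equivalent to $a\notin W$.

- The system $\mathcal C$ implies $L_a\ge0$.
- The strict version of $\mathcal C$, together with $L_a<0$, has no solution.
- The system $\mathcal C$, together with $L_a+B\le0$, implies $H_1(P)\le H_1(P_0)$.

These give (a), (b) and (c). ∎

If higher degree is allowed, neither side conditions nor logarithmic constants are needed.

**Corollary 11.** *No algorithm decides whether a given rational polynomial in $H_2,\dots,H_{19},H_\infty$ is non-negative for all $P$.*

**Proof.** Take $E_a$ from Lemma 8 for an undecidable $W$, and let $x$ be $P$ with one largest entry removed. Then $S_k(x)=e^{(1-k)H_k}-e^{-kH_\infty}$ for $k\ge1$. Hence
$$E_a(S(x))=\sum_jb_je^{-Y_j},$$
where the $b_j$ are rational and the $Y_j$ are non-negative integer combinations of the 19 entropies. Put
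$$F_a=\sum_j\Big(b_j\sum_{i=0}^d\frac{(-Y_j)^i}{i!}+|b_j|\,Y_j^{d+1}\Big).$$
Since $Y_j\ge0$, Taylor's formula gives
$$0\le F_a-E_a(S(x))\le2\sum_j|b_j|\,Y_j^{d+1}.$$
If $a\notin W$, then $F_a\ge0$ for all $P$. If $a\in W$, choose $y$ with $E_a(S(y))<0$ and let $P=(1-\varepsilon S_1(y),\varepsilon y)$. All 19 entropies are $O(\varepsilon)$. So $F_a=E_a(S(y))\,\varepsilon^d+O(\varepsilon^{d+1})$, which is negative for small $\varepsilon$. ∎

## 6. DISCUSSION

The results are consistent with the parametrization in [6]. Each piece of the boundary is explicit, and the difficulty lies in searching through infinitely many pieces. For three orders the search runs over one integer. For four it runs over two, and with exp and log available, two integers can simulate any computation.

On an alphabet of fixed size, problems (a) and (b) of Theorem 10 are semialgebraic and hence decidable by Tarski's theorem [14]. The smallest alphabet carrying a counterexample in (a) is therefore not bounded by any computable function of the coefficients. Also, the complement of an undecidable recursively enumerable set cannot be enumerated. So no program can list exactly the valid inequalities in Theorem 7 or in Theorem 10(a). All statements apply equally to density matrices of unbounded finite dimension, whose Rényi entropies depend only on the spectrum.

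We have not computed the number $K$ in Theorem 10, and our construction makes it very large. We do not know the least possible $K$, nor whether linear inequalities remain undecidable when the constant terms must be rational numbers of bits.
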